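# Markov Equivalence for Latent Intervened Non-stationary Data with an Unrestricted Number of Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled interventional data determine a causal DAG up to its interventional Markov equivalence class. We characterize the class that remains when the domain indexes are hidden, switch arbitrarily, and take an unrestricted number of values. Interventions are soft, mechanisms are continuous positive densities, and edges are instantaneous. We call two models equivalent if, at every observational distribution, each reproduces the mixtures of the other once the interventions are rare enough.

For all DAGs and all families of targets, we prove that equivalence is decided by a combinatorial invariant and generated by explicit edge reversals. Deciding it is coNP-complete. When the nodes of each target are at distance at least four, the class has a closed form: the interventions fix the edges whose endpoints cannot be swapped without changing the family of targets.

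Among models with such targets, a score-based learner recovers the class for generic interventions, provided that every domain has positive frequency. It needs known bounds and a faithful observational distribution. That distribution need not be known or sampled if degrees are bounded and the targets are spread out. For general targets the learner recovers the whole class near the uniform distribution, and an explicit part of the orientations elsewhere.

## 1. Introduction

Observational data determine a causal DAG up to Markov equivalence (Verma & Pearl, 1990). Data from several intervened domains refine this to the $\mathcal I$-Markov equivalence class, or $\mathcal I$-MEC, by fixing every edge whose endpoints are separated by some target (Hauser & Bühlmann, 2012; Yang et al., 2018). That theory assumes that each sample comes with its domain index.

Liu and Kuang (2023) removed the indexes and asked how much causal structure can still be learned. They aim at the $\mathcal I$-MEC and try to reach it by recovering the domains first. Later results also proceed by separating the components of a mixture. In general, however, the components cannot be separated, and the $\mathcal I$-MEC is then the wrong goal. We determine the equivalence relation that replaces it, in a setting with three features.

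1. **Dynamics.** The domain index may depend arbitrarily on the past.
2. **Domains.** Their number is not bounded in advance, and many of them may share a target.
3. **Mechanisms.** They are nonparametric, and a target may be any set of nodes.

The first question is ***which causal structures become equivalent when the indexes are lost?*** With indexes, an edge can be reversed only if each target treats its two endpoints alike. Without indexes, it is enough that the *family* of targets treats them alike. There are further reversals, and we find all of them. The second question is ***can the remaining structure be learned without recovering the domains?*** We show that it can, under the conditions listed below.

Our contributions are as follows.

1. For all DAGs and target families, we give a complete invariant and a transformational characterization of latent Markov equivalence (Theorem 5.2). This equivalence is required at every observational distribution and disregards constraints that bind only for strong and frequent interventions.
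2. We derive closed forms for scattered targets and for sparse mechanism shifts (Theorem 5.4). The general decision problem is coNP-complete (Theorem 5.5).
3. We show that an unlabeled mixture determines the observational distribution, for bounded-degree graphs with well-spread interventions (Proposition 4.2).
4. We give a consistent learner under arbitrary switching with positive frequencies, for generic interventions and a faithful baseline (Theorem 5.9). It recovers the DAG's whole class among scattered designs, for sparse mechanism shifts, and for all designs whose baseline is close enough to uniform.

The learner is an identifiability result, and we claim no efficiency or rates for it. Section 6 shows that its full guarantee does not extend to all designs at all baselines.

## 2. Related Works

**Equivalence with domain indexes.** Yang et al. (2018) characterize equivalence under soft interventions, and Jaber et al. (2020) allow unknown targets and latent confounders. Huang et al. (2020) and Perry et al. (2022) orient edges from independent or sparse mechanism changes. All of them use domain or time indexes.

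**Mixtures and hidden regimes.** Kumar and Sinha (2021) disentangle a mixture of interventions using a known causal order and the observational distribution. Kumar et al. (2024) recover the $\mathcal I$-MEC from a mixture of a fixed number of single-node interventions in linear Gaussian models. Mazaheri et al. (2023) recover the ordinary equivalence class of a discrete mixture with a known number of classes. Hulsman et al. (2026) identify Markov switching models with exponential-family noise. These works give sufficient conditions for recovery. To our knowledge, the equivalence relation for unlabeled nonparametric interventions has not been characterized before.

**Techniques.** We reverse covered edges as in Chickering (1995). Our invariant extends the characteristic imset of Studený et al. (2010); see Hollering et al. (2024) for the labeled version. The role of sinks, and the cancellation of terms along edges, have a precedent in the tangent-space analysis of Evans (2018). Our separation argument uses the box-norm inequality (Gowers, 2007).

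## 3. Latent Interventions with Unrestricted Domains

**Data generating process.** Let $V=[d]$ and $x\in[0,1]^V$. For a DAG $G$, write $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ and $\mathrm{fa}(J)=\bigcup_{v\in J}\mathrm{fa}(v)$. Primes refer to a second DAG $G'$. Distances and degrees refer to the skeleton.

A *mechanism* for $v$ is a continuous, strictly positive conditional density of $x_v$ given $x_{\mathrm{pa}(v)}$. A *baseline*, or observational density, is a product $p=\prod_v p_v$ of mechanisms. Markov equivalent DAGs have the same baselines.

**Domains.** A domain with target $I_k$ has density

$$p^{(k)}=\prod_{v\in I_k}q_{k,v}\prod_{v\notin I_k}p_v,$$

where the $q_{k,v}$ are mechanisms. We allow $q_{k,v}=p_v$, so we take the family $\mathcal I$ of targets to be closed under subsets. A *design* is a pair $D=(G,\mathcal I)$. We write $I_\cup$ for the union of its targets. A *mixture of $D$ at $p$* is a convex combination of finitely many domains with targets in $\mathcal I$.

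**Non-stationarity.** At time $t$, a hidden index $e_t$ is chosen by any rule that uses the past and private randomness. Given the past and $e_t$, the sample $x_t$ has density $p^{(e_t)}$.

**Definition 3.1.** Two designs with Markov equivalent DAGs are *latent Markov equivalent* if the following holds at every baseline $p$. For each mixture $\mu$ of either design, there is $\varepsilon>0$ such that $(1-\varepsilon)p+\varepsilon\mu$ is a mixture of the other. The *class* $[D]$ is the set of DAGs that occur in designs equivalent to $D$.

## 4. Learning from Patterns

### 4.1. Patterns, Score and Algorithm

A *sink* of $J\subseteq V$ is a node of $J$ with no child in $J$.

**Definition 4.1.** A *pattern* $\mathcal C$ is a family of nonempty subsets of $V$. The nodes of $\bigcup\mathcal C$ are *touched*.

- A set $J$ *covers* $\mathcal C$ if each $S\in\mathcal C$ lies in $\mathrm{fa}(v)$ for some $v\in J$.
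- It *witnesses* $\mathcal C$ if it covers $\mathcal C$ and all its sinks are touched.
- A design *carries* $\mathcal C$ if some $J\in\mathcal I$ witnesses it.

Let $\mathcal P(D)$ be the set of carried patterns, and let $\mathcal P_1(D)$ consist of those with exactly one member.

Informally, a pattern lists groups of variables whose joint behavior can be disturbed simultaneously. Sinks must be touched because a change of mechanism averages to zero over its own variable.

Carrying can be checked in polynomial time. Within a maximal target $I$, take the nodes that have a directed path inside $I$, possibly of length zero, to a touched node. This is the largest subset of $I$ with only touched sinks, so it suffices to check whether it covers $\mathcal C$.

**Score.** Let $m(D)=\max_{I\in\mathcal I}|\mathrm{fa}(I)|$, and let $|G|$ be the number of edges. We order designs lexicographically by

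$$\mathcal S(D)=\big(m(D),\ |G|,\ |\mathcal P_1(D)|,\ |\mathcal P(D)|\big).$$

**Algorithm.** Let $\mathcal K_B(D,p)$ be the weakly closed convex hull of the domains of $D$ at $p$ whose new mechanisms are bounded by $B$. Fix a sequence $\varphi_l$ that is dense in the unit ball of $C([0,1]^V)$, and put $\rho(\mu,\nu)=\sum_l2^{-l}|\int\varphi_l\,d(\mu-\nu)|$.

> **Algorithm 1.**
> **Input:** samples $x_1,\dots,x_T$, a bound $B$, a set $\mathfrak B$ of positive continuous densities, and a family $\mathfrak D$ of designs.
> 1. Retain $D'\in\mathfrak D$ if, for some baseline $p'\in\mathfrak B$ of $G'$, the empirical distribution is within $\rho$-distance $T^{-1/4}$ of $\mathcal K_B(D',p')$.
> 2. **Output** a retained design of least score.

The algorithm estimates neither the indexes nor the number of domains.

### 4.2. Recovering the baseline

Write $\Delta_uf=f-f|_{x_u=0}$ and $\Delta_A=\prod_{u\in A}\Delta_u$. The *order* of $f$ is the largest $|A|$ with $\Delta_Af\not\equiv0$. If $\mu$ is a mixture of $D$ at $p$, then $\mu/p$ has order at most $m(D)$.

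**Proposition 4.2.** *Let $p$ and $p'$ be baselines of DAGs of maximum degree at most $\Delta$, and let $\mu$ be a positive continuous density. Suppose that $\mu/p$ and $\mu/p'$ have order at most $m$. Suppose also that no set of at most $2m(1+4\Delta^4)$ nodes meets every $A$ with $|A|=m$ and $\Delta_A(\mu/p)\not\equiv0$. Then $p'=p$.*

## 5. Analysis on Identifiability

### 5.1. Preliminary

An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{fa}(i)$. Reversing it gives a Markov equivalent DAG (Chickering, 1995).

**Definition 5.1.** For a covered edge $i\to j$, put

$$\mathcal I^{ij}=\{J\in\mathcal I:\ i\notin J\}\ \cup\ \{J:\ i\in J,\ (J\setminus\{i\})\cup\{j\}\in\mathcal I\}.$$

Thus $i$ is targeted wherever $j$ was. The edge is *admissible* if $\mathcal P(G,\mathcal I^{ij})=\mathcal P(G,\mathcal I)$. An *admissible reversal* reverses such an edge and replaces $\mathcal I$ by $\mathcal I^{ij}$.

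### 5.2. Equivalence with latent domains

**Theorem 5.2.** *Let $D=(G,\mathcal I)$ and $D'=(G',\mathcal I')$ be any designs with Markov equivalent DAGs.*

1. *They are latent Markov equivalent if and only if $\mathcal P(D)=\mathcal P(D')$.*
2. *$G'\in[D]$ if and only if $G$ can be turned into $G'$ by admissible reversals. In that case, reversing each differing edge once suffices.*

Equivalent designs cannot be told apart under weak interventions, whatever the dynamics.

**Corollary 5.3.** *Let $D$ and $D'$ be equivalent. Fix a baseline and finitely many domains of $D$, and replace each $q_{k,v}$ by $(1-\eta)p_v+\eta q_{k,v}$. If $\eta>0$ is small enough, then for every switching rule the law of $(x_t)_{t\ge1}$ is also generated by $D'$ with finitely many domains.*

Two nodes are *interchangeable* if swapping them maps $\mathcal I$ onto itself. A design is *scattered* if any two nodes in a common target are at distance at least four. It is a *sparse-shift design* if, for some $s\ge1$, the family $\mathcal I$ consists of all subsets of $I_\cup$ of size at most $s$. A *boundary edge* has exactly one endpoint in $I_\cup$.

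**Theorem 5.4.** *Let $G'$ be Markov equivalent to $G$. Consider three statements.*

- *(a) $G'$ agrees with $G$ on every edge whose endpoints are not interchangeable.*
- *(b) $G'\in[D]$.*
- *(c) $G'$ agrees with $G$ on every boundary edge.*

*For every design, (a) implies (b), and (b) implies (c). For scattered designs, (a) and (b) are equivalent. For sparse-shift designs, all three are equivalent.*

**Theorem 5.5.** *Given the DAGs and the maximal targets, deciding latent Markov equivalence is coNP-complete. Deciding whether an edge has the same direction throughout $[D]$ is NP-hard. Both statements hold even for disjoint unions of paths with at most three nodes.*

### 5.3. Main result for identifiability

The data come from $K$ domains with targets $I_1,\dots,I_K$, whose subsets form $\mathcal I$. Let $\theta=(q_{k,v})$ collect their mechanisms. *Generic* means outside a meager set for the supremum norm on continuous mechanisms.

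**Assumption 5.6.** The baseline $p$ is faithful to $G$. The mechanisms in $\theta$ are bounded by $B$. The set $\mathfrak B$ is compact in the supremum norm and contains $p$, and $D\in\mathfrak D$.

**Assumption 5.7.** Almost surely, each domain has positive lower frequency $\liminf_T T^{-1}|\{t\le T:e_t=k\}|$.

**Assumption 5.8.** With $m=m(D)$, one of the following holds.

- The baseline is known: $\mathfrak B=\{p\}$.
- All DAGs in $\mathfrak D$ have maximum degree at most $\Delta$, and no set of at most $2m(1+4\Delta^4)$ nodes meets every set $\mathrm{fa}(I_k)$ of size $m$.

**Theorem 5.9.** *Fix $p$, let $\theta$ be generic, and let Assumptions 5.6–5.8 hold. Then, under any switching rule and almost surely, the output $\hat D=(\hat G,\hat{\mathcal I})$ satisfies the following for all large $T$.*

1. *$\hat G$ is Markov equivalent to $G$, the set $I_\cup$ is correct, and all boundary edges are oriented correctly. In particular, $\hat G\in[D]$ if $D$ is a sparse-shift design.*
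2. *If all designs in $\mathfrak D$ are scattered, then $\hat D$ is latent Markov equivalent to $D$.*

*Moreover, fix $B$ and $\delta>0$. For generic $\theta$, the conclusion of part 2 holds for arbitrary $\mathfrak D$, under the same assumptions, whenever all lower frequencies are at least $\delta$ and $p$ lies in a neighborhood of the uniform density. This neighborhood depends on $B$, $\delta$ and $\theta$.*

## 6. Examples

**Single-node interventions collapse.** Suppose that each node is the target of one domain. With indexes, the DAG is identified. Without them, Theorem 5.4 says that $[D]$ is the entire Markov equivalence class.

Here even knowing $K$ does not help. The pooled density is $p(1+\sum_v\pi_vc_v)$, where $c_v=q_v/p_v-1$ and $\pi_v$ is the weight of domain $v$. For a covered edge $i\to j$, the sum $\pi_ic_i+\pi_jc_j$ has conditional mean zero given $x_{\mathrm{pa}(i)}$. Conditional expectations split it in the same way for the reversed edge. So, for weak interventions and i.i.d. switching, every Markov equivalent DAG generates the data with the same number of domains and the same weights. No method can return the $\mathcal I$-MEC in this nonparametric model.

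**The labeled theory is a special case.** Add an isolated node $u_k$ to the $k$-th target only. The pattern $\{\{u_k\},\{a\}\}$ is carried exactly when $a\in I_k$. For an edge $a\to b$, the pattern $\{\{u_k\},\{a,b\}\}$ is carried exactly when $b\in I_k$. Hence every edge separated by some $I_k$ is fixed. A covered edge separated by none can be reversed. This is the criterion of Yang et al. (2018).

**A larger target can destroy information.** Take $j\leftarrow i\to v\to z$. With maximal targets $\{i,j\}$ and $\{i,z\}$, the edge $i\to j$ is not admissible, because $\mathcal I^{ij}$ does not carry $\{\{i\},\{v,z\}\}$. Enlarge $\{i,z\}$ to $\{i,v,z\}$. Now $\{v,z\}$ witnesses this pattern and the edge becomes admissible, although $i$ and $j$ are still not interchangeable.

**Part 2 of Theorem 5.9 needs a restriction.** Take the path $1\to\dots\to5$ with maximal targets $\{1\}$, $\{2,4,5\}$ and $\{2,3,5\}$. Adding $\{1,5\}$ adds the pattern $\{\{1\},\{4,5\}\}$. Nevertheless, the two designs have the same diluted mixtures at any baseline for which $h(x_2)=\mathbb E[x_3\mid x_2]$ is not constant.

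To see this in the notation of Appendix A, let $c_1$ and $c_5$ be centered. As in Lemma A.2, write $c_1=ah+a'$ with $a$ and $a'$ centered at node 2. Then

$$c_1c_5=a\,x_3\,c_5-a\,(x_3-h)\,c_5+a'c_5\ \in\ H_{\{2,4,5\}}+H_{\{2,3,5\}}+H_{\{2,5\}}.$$

## 7. Conclusion

We characterized latent Markov equivalence for all DAGs and target families when the number of domains is unrestricted. We also gave conditions under which the class can be learned with neither domain indexes nor observational samples.

Several problems remain open. We have not classified general designs at one fixed baseline. A known bound on the number of domains may allow more edges to be oriented. Our genericity proof uses rapidly oscillating perturbations, so it does not cover smooth or parametric subfamilies. Lagged edges in the baseline are not treated.

## References

Chickering, D. M. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

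Evans, R. J. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

Gowers, W. T. Hypergraph regularity and the multidimensional Szemerédi theorem. *Annals of Mathematics*, 166, 2007.

Hauser, A. and Bühlmann, P. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 13, 2012.

Hollering, B., Johnson, J., and Solus, L. Hyperplane representations of interventional characteristic imset polytopes. arXiv:2404.18500, 2024.

Huang, B., Zhang, K., Zhang, J., Ramsey, J., Sanchez-Romero, R., Glymour, C., and Schölkopf, B. Causal discovery from heterogeneous/nonstationary data. *JMLR*, 21, 2020.

Hulsman, R., Balsells-Rodas, C., and Magliacane, S. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

Jaber, A., Kocaoglu, M., Shanmugam, K., and Bareinboim, E. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*, 2020.

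Kumar, A. and Sinha, G. Disentangling mixtures of unknown causal interventions. *UAI*, 2021.

Kumar, A., Shiragur, K., and Uhler, C. Learning mixtures of unknown causal interventions. arXiv:2411.00213, 2024.

Liu, C. and Kuang, K. Causal structure learning for latent intervened non-stationary data. *ICML*, 2023.

Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. Causal discovery in mixtures of populations. arXiv:2311.07454, 2023.

Perry, R., von Kügelgen, J., and Schölkopf, B. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.

Raskutti, G. and Uhler, C. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7, 2018.

Studený, M., Hemmecke, R., and Lindner, S. Characteristic imset: A simple algebraic representative of a Bayesian network structure. *PGM*, 2010.

Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.

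Yang, K., Katcoff, A., and Uhler, C. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.

## A. Preliminary Lemmas

Fix a baseline $p$ and put $E_vg=\int g\,p_v\,dx_v$. A continuous function $c_v$ of $x_{\mathrm{fa}(v)}$ is *centered at $v$* if $E_vc_v=0$. Let $H_J$ be the linear span of the products $\prod_{v\in J}c_v$ of centered functions, with $H_\emptyset=\mathbb R$. Put

$$\mathcal F_p(D)=\sum_{J\in\mathcal I}H_J.$$

Since $q_v/p_v-1$ is centered, $\mu/p\in\mathcal F_p(D)$ for every mixture $\mu$. For $J\ne\emptyset$, the elements of $H_J$ have $p$-mean zero, by integration in reverse topological order.

**Lemma A.1.** *If $h_1,\dots,h_N\in\mathcal F_p(D)$ have $p$-mean zero, then $p(1+\sum_a\varepsilon_ah_a)$ is a mixture of $D$ for all sufficiently small $\varepsilon_a\ge0$. Hence $D$ and $D'$ are equivalent if and only if $\mathcal F_p(D)=\mathcal F_p(D')$ for all $p$.*

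*Proof.* By convexity, it suffices to treat one product $\prod_{v\in J}c_v$ with $J\neq\emptyset$. Average $\prod_{v\in J}(1+\sigma_v\varepsilon^{1/|J|}c_v)$ over the sign vectors $\sigma$ with $\prod_v\sigma_v=1$. The result is $1+\varepsilon\prod_vc_v$. For small $\varepsilon$, each averaged term is the ratio of a domain's density to $p$.

Thus $\mathcal F_p(D)$ is the span of the ratios $\mu/p$. It contains 1, and the second claim follows. ∎

The *top pattern* of $J$ is $\mathrm{top}(J)=\{\mathrm{fa}(v):v\in J\}$. It is witnessed by $J$.

**Lemma A.2.** *Suppose that $L$ witnesses $\mathrm{top}(J)$ in the same DAG. Then every sink of $L$ is a sink of $J$, every pattern witnessed by $J$ is witnessed by $L$, and $H_J\subseteq H_L$.*

*Proof.* Let $b$ be a sink of $L$. It is touched, so $b\in\mathrm{fa}(v)$ for some $v\in J$. For any such $v$, choose $w\in L$ with $\mathrm{fa}(v)\subseteq\mathrm{fa}(w)$. Since $b$ has no child in $L$, we have $w=b$. Then $b\in\mathrm{fa}(v)$ and $v\in\mathrm{fa}(b)$, so $v=b$. This proves the first claim, and the second follows.

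Next, $H_L$ contains every product $\prod_{w\in L}g_w(x_{\mathrm{fa}(w)})$ of continuous functions that are centered at the sinks of $L$ only. Indeed, for a non-sink $w$, put

$$a=(E_wg_w)\,\frac{x_w-E_wx_w}{E_w(x_w-E_wx_w)^2},\qquad a'=g_w-ax_w.$$

Both functions are continuous and centered at $w$, and $g_w=ax_w+a'$. Move the factor $x_w$ to a child of $w$ in $L$, which preserves any centering there. Repeat this in topological order.

Finally, take $\prod_{v\in J}c_v$. Assign each factor to a node of $L$ whose family contains $\mathrm{fa}(v)$. A sink $b$ receives $c_b$ and otherwise only factors free of $x_b$. So the product has the form just described. ∎

In particular, within one DAG, equal sets of patterns give equal spaces $\mathcal F_p$.

A set $S$ has *head* $v$ if $v\in S\subseteq\mathrm{fa}(v)$. In Markov equivalent DAGs, the same sets have a head (Studený et al., 2010). The next lemma is a form of Chickering's edge-finding step.

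**Lemma A.3.** *If $G\neq G'$ are Markov equivalent, then $G$ has a covered edge $i\to j$ with $\mathrm{fa}(j)\subseteq\mathrm{fa}'(i)$.*

*Proof.* Let $j$ be the first node, in a topological order of $G$, with $\mathrm{pa}(j)\not\subseteq\mathrm{pa}'(j)$. Let $i$ be the head of $\mathrm{fa}(j)$ in $G'$. Then $i\in\mathrm{pa}(j)$.

If $w\in\mathrm{pa}(i)$, then $w\in\mathrm{pa}'(i)$, so $\{w,i,j\}$ has a head in $G'$. Its head in $G$ must be $j$, so $w\in\mathrm{pa}(j)$. Conversely, if $w\in\mathrm{pa}(j)\setminus\{i\}$, then $w\to i$ in $G'$. Since $w$ precedes $j$, this edge is not $i\to w$ in $G$. So $w\in\mathrm{pa}(i)$. ∎

**Compression.** If $J$ witnesses $\mathcal C$, let $\mathcal C^+$ consist of the nonempty sets $\mathrm{fa}(v)\cap\bigcup\mathcal C$ for $v\in J$. Then $J$ witnesses $\mathcal C^+$. Any design that carries $\mathcal C^+$ also carries $\mathcal C$, because the same nodes are touched.

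## B. Detailed Proofs

### B.1. Separating two designs

Let $G$ and $G'$ be Markov equivalent, and let $\mathcal C\notin\mathcal P(D')$. Call $\mathcal C$ *testable* against $(D',p)$ if there is a set $Y$ of untouched nodes such that $\omega=\prod_{y\in Y}p'_y$ satisfies

$$\int\varphi\,\omega\prod_{v\in L}c_v\,dx=0.\tag{1}$$

This is required for every $L\in\mathcal I'$ covering $\mathcal C$, all $c_v$ centered with respect to $G'$, and every continuous function $\varphi$ of the touched variables. Here $p'_y$ are the mechanisms of $p$ in $G'$.

**Lemma B.1.** *A pattern $\mathcal C\notin\mathcal P(D')$ is testable in each of the following cases.*

- *(a) The baseline is uniform.*
- *(b) $\mathcal C$ has one member.*
- *(c) $D'$ is scattered and $\mathcal C=\{S_v:v\in J\}$, where $v\in S_v$ and the nodes of $J$ are pairwise at distance at least four.*

*Proof.* In case (a), $\omega=1$. Every covering $L$ has an untouched sink, and integrating over it gives (1).

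For the other cases, it suffices to find a sink $b\in Y$ of $L$ from which no other node of $\mathrm{fa}'(L)$ can be reached by a directed path inside $Y$. Integrate out the proper descendants of $b$ in $G'[Y]$ in reverse topological order. They occur only in their own mechanisms and in those of one another, so these factors disappear. The only remaining factors involving $x_b$ are $p'_bc_b$, whose integral is zero.

(b) Let $\mathcal C=\{S\}$ and $Y=V\setminus S$. Choose $y\in L$ with $S\subseteq\mathrm{fa}'(y)$. Since $\{y\}$ is not a witness, $S\subseteq\mathrm{pa}'(y)$. Let $b$ be the topologically last node of $L$ that equals or descends from $y$. Then $b\in Y$, and no proper descendant of $b$ lies in $\mathrm{fa}'(L)$.

(c) Let $Y_v$ be the set of untouched $y$ with $S_v\subseteq\mathrm{pa}'(y)$, and let $Y=\bigcup_vY_v$. All nodes of $Y_v$ are adjacent to $v$, so different sets $Y_v$ are disjoint and non-adjacent.

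Choose a covering node in $L$ for each $S_v$. These nodes do not form a witness, so one of them, say $b$, is untouched and lies in some $Y_v$. It is a sink, since $L$ contains no edge. A directed path from $b$ inside $Y$ stays in $Y_v$. If it reached a node $y\ne b$ of $\mathrm{fa}'(z)$ with $z\in L$, then $z\neq b$ by acyclicity. The walk $b,v,y,z$ would put $b$ and $z$ at distance at most three, which is impossible. ∎

Write $\mu_{\theta,\pi}=\sum_k\pi_kp^{(k)}$. Let $\Pi_\delta$ be the set of probability vectors with all entries at least $\delta$. The parameters $\theta$ form an open subset of a closed affine subspace of a Banach space, and hence a Baire space.

**Lemma B.2.** *Fix $p$, $B$ and $\delta>0$. Each of the following sets of parameters $\theta$ is closed and nowhere dense.*

- *(a) The set where $\mu_{\theta,\pi}\in\mathcal K_B(D',p)$ for some $\pi\in\Pi_\delta$, provided that some $\mathcal C\in\mathcal P(D)\setminus\mathcal P(D')$ is testable against $(D',p)$.*
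- *(b) The set where $\Delta_{\mathrm{fa}(I_k)}(\mu_{\theta,\pi}/p)\equiv0$ for some $\pi\in\Pi_\delta$, for any $k$ with $I_k\neq\emptyset$.*

*Proof.* Both sets are closed because $\Pi_\delta$ is compact.

For (a), put $\xi_u=1+x_u$, $\xi^S=\prod_{u\in S}\xi_u$ and $\Phi=\sum_{S\in\mathcal C}\xi^S$. For a law $\nu=pf$, define

$$\Lambda_n(\nu)=\int\cos(2\pi n\Phi)\,\omega f\,dx.$$

This functional is linear and weakly continuous. We use the Riemann–Lebesgue lemma in the following form: $\int e^{2\pi\mathrm in\Psi}g\,dx\to0$ for integrable $g$ and a nonconstant polynomial $\Psi$. It applies because $\Psi$ pushes Lebesgue measure forward to an absolutely continuous measure.

*Step 1: $\Lambda_n\to0$ uniformly on $\mathcal K_B(D',p)$.* For a domain of $D'$, the ratio $f$ is a sum of at most $2^d$ products $\prod_{v\in L}c_v$ with $L\in\mathcal I'$ and uniformly bounded centered factors. If $L$ covers $\mathcal C$, the term contributes zero by (1).

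Otherwise, some inclusion-maximal $S\in\mathcal C$ lies in no $\mathrm{fa}'(v)$ with $v\in L$. The product can then be written as $\prod_{u\in S}g_u$, with $g_u$ bounded and free of $x_u$. Apply Cauchy–Schwarz once for each $u\in S$. This duplicates the variables $x_S$ and removes the $g_u$, giving

$$\Big|\int e^{2\pi\mathrm in\Phi}\,\omega\prod_{u\in S}g_u\,dx\Big|^{2^{|S|}}\le C\,\Big|\int e^{2\pi\mathrm in\prod_{u\in S}(x_u-x_u')}\prod_{\sigma\in\{0,1\}^S}\omega(x^\sigma)\,dx\,dx'_S\Big|.$$

Here $x^\sigma$ uses $x'_u$ in place of $x_u$ when $\sigma_u=1$. By maximality, $\xi^S$ is the only monomial of $\Phi$ that survives the differencing. The constant $C$ depends only on $B$ and $p$, and the right side tends to zero.

*Step 2: a perturbation of $\theta$.* Let $J\subseteq I_k$ witness $\mathcal C$. Assign each $S\in\mathcal C$ to a node $v(S)\in J$ that covers it. For each non-sink $u\in J$, choose a child $\mathrm{ch}(u)\in J$. Define

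$$\Phi_v=\sum_{S:\,v(S)=v}\xi^S+\mathbf 1\{v\text{ is not a sink}\}\,\xi_v-\sum_{u:\,\mathrm{ch}(u)=v}\xi_u.$$

Then $\sum_{v\in J}\Phi_v=\Phi$, and $\Phi_v$ depends only on $x_{\mathrm{fa}(v)}$. Also, $\Phi_v$ is affine in $x_v$ with slope at least 1. For a sink $v$, this holds because some $S$ contains $v$, and that $S$ can only be assigned to $v$. Hence $E_v\cos(2\pi n\Phi_v)\to0$ uniformly.

Given $\theta$ and a small $\eta>0$, obtain $\theta_n$ by adding

$$\eta\,p_v\big(\cos2\pi n\Phi_v-E_v\cos2\pi n\Phi_v\big)$$

to $q_{k,v}$ for each $v\in J$. These are valid parameters within $O(\eta)$ of $\theta$.

*Step 3: $\Lambda_n$ detects the perturbation.* The other domains contribute $o(1)$ to $\Lambda_n(\mu_{\theta_n,\pi})$. In domain $k$, drop the vanishing corrections and expand all cosines into exponentials. Every term has a nonnegative coefficient function, and its phase is a polynomial in $\xi$ without constant term. Terms with nonzero phase tend to zero. The remaining terms are nonnegative and include those arising from $\sum_v\Phi_v=\Phi$. Therefore

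$$\liminf_n\ \inf_{\pi\in\Pi_\delta}\Lambda_n(\mu_{\theta_n,\pi})\ \ge\ \delta\,(\eta/2)^{|J|}\int\omega\prod_{v\in I_k\setminus J}\frac{q_{k,v}}{p_v}\,dx\ >\ 0.$$

By Step 1, $\theta_n$ lies outside the set in (a) for large $n$. Since $\theta$ and $\eta$ were arbitrary, that set is nowhere dense.

For (b), use Steps 2 and 3 with $J=I_k$, $\mathcal C=\mathrm{top}(I_k)$ and $\omega=1$. Put $A=\mathrm{fa}(I_k)$. If $\Delta_Af\equiv0$, then $f$ is a sum of fewer than $2^d$ functions, each bounded by $\|f\|_\infty$ and free of some $x_u$ with $u\in A$. Since $\Phi$ has slope at least 1 in such a variable, $\Lambda_n(pf)=O(\|f\|_\infty/n)$. This again excludes $\theta_n$ for large $n$. ∎

### B.2. The equivalence theorem

**Lemma B.3.** *Suppose that $G$ and $G'$ are Markov equivalent and $\mathcal P(D)=\mathcal P(D')$. If $i\to j$ is covered in $G$ and $\mathrm{fa}(j)\subseteq\mathrm{fa}'(i)$, then $i\to j$ is admissible.*

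*Proof.* Put $S_1=\mathrm{fa}(i)$ and $S_2=\mathrm{fa}(j)=S_1\cup\{j\}$. By Lemma A.2, it suffices to show that the top pattern of each member of either $\mathcal I$ or $\mathcal I^{ij}$ is carried by the other family. The two families agree on sets avoiding $i$, so let $i\in J$.

*First let $J\in\mathcal I^{ij}$.* The set $(J\setminus\{i\})\cup\{j\}$ belongs to $\mathcal I$ and witnesses $\mathrm{top}(J)\cup\{S_2\}$. So some $L'\in\mathcal I'$ witnesses this pattern in $G'$. The node of $L'$ that covers $S_2$ is not $j$, because $j\to i$ in $G'$. Hence $j$ is a parent of that node and is not a sink of $L'$. All sinks of $L'$ therefore lie in $\mathrm{fa}(J)$, so $L'$ witnesses $\mathrm{top}(J)$. Thus $\mathrm{top}(J)\in\mathcal P(D')=\mathcal P(D)$.

*Now let $J\in\mathcal I$.* We claim that there is $L\in\mathcal I$ with the following properties in $G$:

$$L\text{ covers }\mathrm{top}(J),\qquad \text{its sinks lie in }\mathrm{fa}(J)\cup\{j\},\qquad S_1\subseteq\mathrm{pa}(z)\text{ for some }z\in L.\tag{2}$$

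Let $L'\in\mathcal I'$ witness $\mathrm{top}(J)$ in $G'$. Take a shortest directed path $y_0\to\dots\to y_\ell$ in $G'[L']$ with $S_1\subseteq\mathrm{fa}'(y_0)$ and $y_\ell\in\mathrm{fa}(J)$. Such a path exists because $L'$ covers $S_1$ and all its sinks are touched.

*Case 1: $j\in\mathrm{fa}'(y_0)$.* Then $L'$ witnesses $\mathrm{top}(J)\cup\{S_2\}$. Any witness $L\in\mathcal I$ of this pattern in $G$ satisfies (2), with $z$ the node covering $S_2$.

*Case 2: $j\notin\mathrm{fa}'(y_0)$.* Since $S_2\subseteq\mathrm{fa}'(i)$, the node $y_0$ is neither $i$ nor a parent of $i$ in $G$. So $S_1\subseteq\mathrm{pa}'(y_0)$. The set $S_1\cup\{y_0\}$ therefore has a head in $G$, and this head can only be $y_0$. Thus $S_1\subseteq\mathrm{pa}(y_0)$.

The path is also directed in $G$. If $y_1\to y_0$ in $G$, then $S_1\cup\{y_0,y_1\}$ has a head in $G$, and hence in $G'$. In $G'$ that head must be $y_1$, so the path could start at $y_1$, contrary to minimality. Similarly, if $y_{a-1}\to y_a\leftarrow y_{a+1}$ in $G$, then this triple has head $y_{a+1}$ in $G'$. That gives a shortcut $y_{a-1}\to y_{a+1}$, again contrary to minimality.

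The set $L'$ witnesses

$$\mathrm{top}(J)\ \cup\ \{S_1\cup\{y_0\}\}\ \cup\ \{\{y_a,y_{a+1}\}:0\le a<\ell\}.$$

Let $L\in\mathcal I$ witness this pattern in $G$. For $a<\ell$, the node of $L$ covering $\{y_a,y_{a+1}\}$ is not $y_a$, since $y_a\to y_{a+1}$ in $G$. So $y_a$ is not a sink of $L$, and all sinks of $L$ lie in $\mathrm{fa}(J)$. The node $z$ covering $S_1\cup\{y_0\}$ is not in $S_1$, so $S_1\subseteq\mathrm{pa}(z)$. This proves (2).

Finally, put $L^*=L\setminus\{i\}\in\mathcal I^{ij}$. It still covers $\mathrm{top}(J)$, because $z$ covers whatever $i$ did. Any new sinks lie in $S_1\subseteq\mathrm{fa}(J)$. So $L^*$ witnesses $\mathrm{top}(J)$ unless $j$ is an untouched sink.

In that case, use $(L^*\setminus\{j\})\cup\{i\}$, which belongs to $\mathcal I^{ij}$. The members of $\mathrm{top}(J)$ that $j$ covered avoid $j$, so $i$ covers them. Any new sinks again lie in $S_1$. This set is a witness. ∎

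**Proof of Theorem 5.2.** *Equivalence implies equal patterns.* Suppose that $J\in\mathcal I$ witnesses some $\mathcal C\notin\mathcal P(D')$. Take the uniform baseline and two domains, with targets $\emptyset$ and $J$. Apply Lemmas B.1(a) and B.2(a) for all integers $B$ and $1/\delta$. By Baire's theorem, there is a domain $\mu$ with target $J$ such that no $(1-\varepsilon)p+\varepsilon\mu$ with $0<\varepsilon<1$ lies in any $\mathcal K_B(D',p)$. Every mixture of $D'$ lies in one of these convex sets, so the designs are not equivalent.

*An admissible reversal preserves equivalence.* By Lemmas A.1 and A.2, $(G,\mathcal I)$ is equivalent to $(G,\mathcal I^{ij})$. Each maximal member of $\mathcal I^{ij}$ contains both of $i,j$ or neither. In either orientation, a pair of mechanisms for $i$ and $j$ is the same as a continuous positive conditional density of $(x_i,x_j)$ given $x_{\mathrm{pa}(i)}$. So reversing the edge leaves the mixtures of $(G,\mathcal I^{ij})$ unchanged. By the first paragraph, the reversal also preserves patterns.

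*Equal patterns imply equivalence.* Induct on the number of edges on which $G$ and $G'$ differ. If there are none, apply Lemmas A.1 and A.2. Otherwise, Lemmas A.3 and B.3 give an admissible reversal that reduces this number by one and preserves both equivalence and patterns.

This proves part 1, and the sequence of reversals just constructed proves part 2. ∎

**Proof of Corollary 5.3.** Each weakened domain has density $p(1+\sum_{J\ne\emptyset}\eta^{|J|}h_J)$, with fixed mean-zero functions $h_J\in\mathcal F_p(D)=\mathcal F_p(D')$. For small $\eta$, Lemma A.1 writes it as a mixture of $D'$. Run the original switching rule, and at each step draw a component of the corresponding mixture. ∎

### B.3. Closed forms and hardness

**Proof of Theorem 5.4.** *(a) implies (b).* Let $i\to j$ be covered, with interchangeable endpoints. Then

$$\mathcal I^{ij}=\mathcal I\cup\{J\cup\{i\}:j\in J\in\mathcal I\},$$

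and this family is symmetric in $i$ and $j$. When $j\in J$, the set $J$ witnesses $\mathrm{top}(J\cup\{i\})$, so the edge is admissible. The same argument applies after reversal. Hence the reversed DAG, with the original family $\mathcal I$, is equivalent to $D$. Iterate using Lemma A.3.

*(b) implies (c).* The pattern $\{\{a\}\}$ is carried exactly when $a\in I_\cup$, since $a$ must be the sink of any witness. For an edge $a\to b$, the node $a$ is not a sink of any set covering $\{a,b\}$. So $\{\{a,b\}\}$ is carried exactly when $b\in I_\cup$. Thus $\mathcal P_1$ determines $I_\cup$ and the directions of the boundary edges.

*Sparse-shift designs.* The endpoints of every non-boundary edge are interchangeable, so (c) implies (a).

*Scattered designs.* We show that an admissible edge $i\to j$ has interchangeable endpoints. Then (b) implies (a), by induction using Lemmas A.3 and B.3 and keeping $\mathcal I$ fixed as in the first paragraph.

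By Lemma A.2, if $J$ and $L$ contain no edges and $L$ witnesses $\mathrm{top}(J)$, then $L\subseteq J$. Covering then forces $L=J$. Let $J_0$ avoid $i$ and $j$, and put $J=J_0\cup\{i\}$.

Suppose that $J_0\cup\{j\}\in\mathcal I$. Then $J\in\mathcal I^{ij}$ and $J$ contains no edge. By admissibility, some $L\in\mathcal I$ witnesses $\mathrm{top}(J)$. So $J=L\in\mathcal I$.

Conversely, suppose that $J\in\mathcal I$, and let $L\in\mathcal I^{ij}$ witness $\mathrm{top}(J)$. The only possible edge inside $L$ is $i\to j$. If $j\in L$, it is therefore a sink, and Lemma A.2 gives $j\in J$, which is false. So $L$ contains no edge and equals $J$. Hence $J\in\mathcal I^{ij}$, that is, $J_0\cup\{j\}\in\mathcal I$. ∎

**Proof of Theorem 5.5.** By compression, inequivalent designs are distinguished by a pattern with at most $d$ members. Carrying can be checked in polynomial time, so equivalence is in coNP.

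For hardness, take a CNF formula in which no clause contains complementary literals. Let $G$ consist of an edge $i\to j$ and a separate path $a_z\to y_z\to z$ for each variable $z$. Generate $\mathcal I$ by the target $I_0$, consisting of $j$ and all nodes $a_z$ and $z$, and by one target for each clause $C$:

$$I_C=\{i,j\}\cup\{z:z\notin C\}\cup\{y_z:\neg z\in C\}\cup\{a_z:\neg z\notin C\}.$$

Passing to $\mathcal I^{ij}$ only adds $i$ to $I_0$. A new set containing $j$ adds no pattern. So the edge is admissible exactly when $\mathcal I$ carries $\mathrm{top}(J_0\cup\{i\})$ for every $J_0\subseteq I_0\setminus\{j\}$.

No subset of $I_0$ witnesses this pattern, because $j$ would be an untouched sink. A subset of $I_C$ witnesses it exactly when both of the following hold.

- No variable that occurs positively in $C$ belongs to $J_0$. Indeed, only $z$ covers $\{y_z,z\}$.
- If $\neg z\in C$ and $a_z\in J_0$, then $z\in J_0$. Indeed, $\{a_z\}$ must be covered by $y_z$, which makes $y_z$ or $z$ a sink. These nodes are touched only if $z\in J_0$.

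If the formula is satisfiable, let $J_0$ contain the true variables and all $a_z$. Then every $I_C$ fails. Conversely, if every $I_C$ fails for some $J_0$, setting the variables in $J_0$ to true satisfies the formula. So $(G,\mathcal I)$ and $(G,\mathcal I^{ij})$ are equivalent exactly when the formula is unsatisfiable.

Lemma B.3 applies to every $G'$ that contains $j\to i$. Hence the direction $i\to j$ is shared by all of $[D]$ exactly when the formula is satisfiable. ∎

### B.4. Recovery

**Proof of Proposition 4.2.** Put $f=\mu/p$ and $g=p/p'$, so that $f$ and $gf$ have order at most $m$. Each is then a sum of functions of at most $m$ variables. Let $Z$ be the set of variables on which $g$ depends.

Join two nodes if they lie in a common family of either DAG. This graph has degree at most $2\Delta^2$, so its balls of radius two have at most $1+4\Delta^4$ nodes.

Suppose that $|Z|>2m(1+4\Delta^4)$. Choose $U\subseteq Z$ of size $2m+1$ whose nodes have disjoint closed neighborhoods in this graph. We can fix the other variables and choose two values for each $u\in U$ so that, on the resulting cube,

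$$g=\gamma\prod_{u\in U}g_u(x_u),$$

with $\gamma>0$ and each $g_u$ positive and nonconstant.

Expand $f=\sum_{A\subseteq U}f_A\prod_{u\in A}g_u^{-1}$ on the cube. The order bound for $f$ gives $f_A=0$ when $|A|>m$. Since $gf=\gamma\sum_Af_A\prod_{u\in U\setminus A}g_u$, the order bound for $gf$ gives $f_A=0$ when $|U\setminus A|>m$. Thus $f=0$ on the cube, a contradiction.

So $|Z|\le2m(1+4\Delta^4)$. By assumption, some $A$ of size $m$ with $\Delta_Af\not\equiv0$ avoids $Z$. The function $\Delta_Af$ depends only on $x_A$, because $f$ has order at most $m$. If $u\in Z$, then

$$\Delta_u\Delta_A(gf)=(\Delta_ug)(\Delta_Af)\not\equiv0,$$

since the two factors involve disjoint variables. This contradicts the order bound for $gf$. Hence $Z=\emptyset$ and $p=p'$. ∎

**Proof of Theorem 5.9.** Exclude the sets of Lemma B.2 for all designs, all testable patterns, and all integers $B$ and $1/\delta$. Their union is meager.

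*The true design is retained.* Let $\hat\mu_T$ be the empirical distribution and $\hat\pi_T$ the vector of domain frequencies. The variables $\varphi_l(x_t)-\int\varphi_lp^{(e_t)}$ are bounded martingale differences. Azuma's and Jensen's inequalities give

$$\mathbb E\,\rho(\hat\mu_T,\mu_{\theta,\hat\pi_T})^8=O(T^{-4}).$$

By Markov's inequality and Borel–Cantelli, this distance is eventually at most $T^{-1/4}$. So $D$ is eventually retained.

*Limits of competitors.* There are finitely many designs. It therefore suffices to study a design $D'$ that is retained infinitely often and has $\mathcal S(D')\le\mathcal S(D)$.

Pass to a subsequence along which $\hat\pi_T\to\pi$ and the fitted baselines converge uniformly to some $p'\in\mathfrak B$. All entries of $\pi$ are positive by Assumption 5.7. The mechanisms in $G'$ depend continuously on the baseline, so $\mathcal K_B(D',\cdot)$ is continuous in the Hausdorff distance for $\rho$. Hence

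$$\mu:=\mu_{\theta,\pi}\in\mathcal K_B(D',p').$$

*The baseline and the ordinary class.* Let $|A|=m(D')+1$. Consider a product of continuous one-variable functions whose factors in $A$ have Lebesgue integral zero. After division by $p'$, it integrates to zero against every domain of $D'$, and hence against $\mu$. Approximating differences of point masses shows that $\mu/p'$ has order at most $m(D')\le m$.

By Lemma B.2(b), $\Delta_A(\mu/p)\not\equiv0$ for each $A=\mathrm{fa}(I_k)$. Assumption 5.8 and Proposition 4.2 now give $p'=p$, and therefore $m(D')=m$.

It follows that $|G'|\le|G|$. A density that is faithful to $G$ and Markov to a DAG with no more edges forces the two DAGs to be Markov equivalent (Raskutti & Uhler, 2018).

*Patterns.* Lemmas B.1(b) and B.2(a) give $\mathcal P_1(D)\subseteq\mathcal P_1(D')$, and the score forces equality. Part 1 follows from the proof of Theorem 5.4.

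Suppose that both designs are scattered. The compression of any nonempty pattern in $\mathcal P(D)$ has the form required by Lemma B.1(c), because every node of its witness is a touched sink. By Lemma B.2(a), $D'$ carries this compression, and hence the pattern itself. Thus $\mathcal P(D)\subseteq\mathcal P(D')$. The score forces equality, and Theorem 5.2 gives part 2.

*Baselines near the uniform density.* For fixed $B$ and $\delta$, the conditions in Lemma B.2 are closed jointly in $(p,\theta)$. At the uniform baseline, every pattern missing from $D'$ is testable. So a generic $\theta$ avoids these conditions there for every $D'$ that misses a pattern of $D$. Since there are finitely many such designs, it also avoids them on a neighborhood of the uniform baseline. For $p$ in this neighborhood and $\pi\in\Pi_\delta$, the argument above gives $\mathcal P(D)=\mathcal P(D')$ with no restriction on the designs. ∎
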